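\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\N}{\mathbb N}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Gam}{Gamma}
\DeclareMathOperator{\NB}{NB}
\DeclareMathOperator{\Pois}{Pois}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{model}{Model}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Exact Poisson-Gamma Filters in Any Dimension:\\
Parameter-Driven Representations of Multivariate\\ Negative-Binomial INGARCH Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Negative-binomial INGARCH models have a closed-form likelihood and linear premium updates, but their usual state-space representations let the observed claims drive the latent risk. We ask when a system of interacting count series can instead be generated by a latent process that evolves on its own. In the first-order model, Gamma shape parameters are propagated by a nonnegative matrix and an intercept. For positive a priori rates and intercepts at least one, we prove that such a latent process exists if and only if the matrix has column sums at most one. It is then a Markov chain whose filter is exactly a product of Gamma laws. This holds in every dimension and for time-varying a priori rates, on which the transition law may depend. No constant smaller than one works in all dimensions. The same criterion and the same constant apply to feedback of any order, and they classify the Poisson random-effects models with affine filtered means and intercepts at least one. The proof rests on a positivity theorem for exponentials of sums of weighted geometric means, which extends the Sabot--Tarr\`es--Zeng distribution from graphs to arbitrary substochastic matrices. As an application, at a constant a priori rate, every completely monotone autocovariance with one-sided sum at most one belongs to a strictly stationary unit-mean random effect for which linear credibility is exact.
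\end{abstract}

\section{Introduction}

\subsection{Multivariate INGARCH models}

An insurer seldom observes a single count series. Claims arrive in several lines of business and in neighboring regions, and experience in one series is informative about the others. Integer-valued GARCH (INGARCH) models \citep{ferland,fokianos} describe this by a linear recursion for the vector of conditional means. With negative-binomial (NB) conditional laws \citep{xu}, they allow for overdispersion and keep an explicit likelihood.

Experience rating is usually justified differently. There is an unobserved risk level, claims reveal it, and the premium is its conditional mean. For a static Gamma risk level and Poisson claims the two descriptions agree, because the conditional mean is linear \citep{johnson,jewell,dy}. Our question is whether they can still agree when risk levels evolve and interact.

\subsection{State-space models and exact filters}

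In the terminology of \citet{cox}, a state-space model (SSM) is \emph{parameter-driven} if its latent state evolves without input from the observations. The tractable Poisson-Gamma models of \citet{hf} and \citet{ajlw} are not specified in this way. They thin the state by a Beta variable whose parameters depend on past counts. \citet{alw} identify the univariate heterogeneous NB-INGARCH model with a Poisson-Gamma model, and they determine when its conditional marginal laws lift to an SSM with linear state evolution. Their lift also uses the counts.

For several interacting series, existing methods give up exactness, simplicity or the autonomy of the state. \citet{aps} use one common factor with count-dependent thinning. \citet{berry} use approximate conjugate updates, and \citet{schein} use Gibbs sampling. The exact filters of \citet{cmgc} are mixtures whose number of components grows with the data. There is also a known obstruction: a posterior mean that is linear in the whole vector of Poisson counts forces independent Gamma components \citep{dytso}. A filter, however, only needs to be linear in the counts observed so far.

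The closest earlier result is due to \citet{petrillo}. He proves that a stationary linear Hawkes process with a continuous nonzero kernel is a Cox process exactly when the kernel is exponential. His proof passes through a triangular moment problem, for which he derives necessary conditions. The same moment problem governs NB-INGARCH models. We show that his necessary conditions are sufficient once the intercepts are at least one. Thus discrete time admits a large family of exact representations, in contrast with continuous time.

\subsection{From the multivariate INGARCH model to a parameter-driven SSM}

Suppose the filter consists of independent Gamma laws with shape vector $a$, and that the INGARCH recursion replaces $a$ by $c+Ra$. A parameter-driven model needs one Markov kernel that achieves this for all $a$ at once. Its Laplace transform is forced to be a normalized version of
\begin{equation}\label{eq.intro}
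w\longmapsto \prod_j w_j^{-c_j}\,\exp\Bigl(-\sum_i\theta_i\prod_j w_j^{R_{ji}}\Bigr).
\end{equation}
In one dimension, \eqref{eq.intro} comes from a Gamma variable plus a tempered stable variable \citep{hougaard}. Transitions of this type also occur in Petrillo's latent process, and we claim no novelty for that case. As soon as one series feeds two others, the required law has negative covariances. It then cannot be infinitely divisible, and constructions of filters based on infinite divisibility \citep[see][]{rs} do not produce it.

We prove that \eqref{eq.intro} is nevertheless a Laplace transform whenever $R$ is nonnegative with column sums at most one and all $c_j\ge1$. The bound does not depend on the size or structure of $R$, and it is the smallest bound with this property. This gives an exact filter for counts in any dimension (Theorem~\ref{thm.1}). It also classifies linear filters of arbitrary order with intercepts at least one (Theorem~\ref{thm.2}). When each column of $R$ has two entries equal to $1/2$ and $c_j=1/2$, positivity was proved by \citet{stz} in their work on reinforced random walks. Our argument recovers that case.

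Section~\ref{sec.2} introduces the model, and Section~\ref{sec.3} states the main results. Section~\ref{sec.4} proves the positivity theorem and then the main results. Section~\ref{sec.5} gives applications to ratemaking and to stationary random effects, and Section~\ref{sec.6} concludes.

\section{The multivariate NB-INGARCH model}\label{sec.2}

\subsection{Notation and the model}

Inequalities, products and quotients of vectors are componentwise. We write $\one$ for the vector of ones, $e_j$ for the unit vectors, and
\[
|v|=\sum_jv_j,\qquad w^v=\prod_jw_j^{v_j},\qquad k!=\prod_jk_j!,\qquad
\Gamma(a)=\prod_j\Gamma(a_j),\qquad (a)_k=\frac{\Gamma(a+k)}{\Gamma(a)}.
\]
A matrix is \emph{substochastic} if its entries are nonnegative and each \emph{column} sum is at most one. We use the following laws, where vector parameters mean independent components:
\begin{itemize}
\item $\Pois(\lambda)$ has mean $\lambda\ge0$;
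\item $\Gam(a,b)$ has shape $a>0$ and rate $b>0$;
\item $\NB(\kappa,\pi)$, with $\kappa>0$ and $0\le\pi<1$, has probabilities $(\kappa)_z\,\pi^z(1-\pi)^\kappa/z!$.
\end{itemize}

\begin{model}[Multivariate heterogeneous NB-INGARCH model]\label{mod.1}
Let $a_{1|0}\in(0,\infty)^d$. For $t\ge1$, fix a priori rates $\lambda_t\in[0,\infty)^d$, vectors $b_{t|t-1},c_t\in(0,\infty)^d$ and nonnegative $d\times d$ matrices $R_t$. Put
\[
a_t=a_{t|t-1}+Z_t,\qquad b_t=b_{t|t-1}+\lambda_t .
\]
The $\N_0^d$-valued process $(Z_t)_{t\ge1}$ is specified as follows.
\begin{itemize}
\item[i.] \textbf{Observation equation:} $Z_t\mid Z_{1:t-1}\sim\NB(a_{t|t-1},\lambda_t/b_t)$.
\item[ii.] \textbf{Evolution equation:} $a_{t+1|t}=c_t+R_ta_t$.
\end{itemize}
\end{model}

We call $c_t$ the \emph{intercept}. It is measured in units of the Gamma shape. Define
\[
M_{t|t-1}=\frac{a_{t|t-1}}{b_{t|t-1}},\qquad \Delta_t=\diag(b_{t+1|t})^{-1}R_t\diag(b_t).
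\]
Then $\E[Z_t\mid Z_{1:t-1}]=\lambda_tM_{t|t-1}$, and the evolution equation takes the INGARCH form
\begin{equation}\label{eq.mean}
M_{t+1|t}=\frac{c_t}{b_{t+1|t}}+\Delta_t\,\frac{b_{t|t-1}M_{t|t-1}+Z_t}{b_{t|t-1}+\lambda_t}.
\end{equation}
For $d=1$ this is the count process of the Poisson-Gamma model of \citet{alw}, and their condition for a linear lift reads $R_t\le1$.

\subsection{Limitations of lifts with feedback}

Their Beta thinning has a direct multivariate version.

\begin{example}\label{ex.1}
Let $R_t$ be substochastic and suppose $\Theta_t\mid Z_{1:t}\sim\Gam(a_t,b_t)$. Split each $b_{t,i}\Theta_{t,i}$ by an independent Dirichlet vector with parameters
\[
R_{t,1i}\,a_{t,i},\ \ldots,\ R_{t,di}\,a_{t,i},\ \Bigl(1-\sum_jR_{t,ji}\Bigr)a_{t,i},
\]
where a zero parameter gives a zero piece. Send the $j$th piece to series $j$ and discard the last one. Add an independent $\Gam(c_t,\one)$ vector and divide by $b_{t+1|t}$. Given $Z_{1:t}$, all pieces are independent Gamma variables, so the result has law $\Gam(a_{t+1|t},b_{t+1|t})$.
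\end{example}

The Dirichlet parameters contain $Z_{1:t}$. In this lift, two policyholders with the same present risk have different laws of future risk if one of them happened to report more claims. We want to remove that dependence.

A \emph{parameter-driven representation} of a count process $Z$ is a nonnegative process $\Theta$ with the following property. If counts are drawn independently, given the whole of $\Theta$, from the laws $\Pois(\lambda_t\Theta_t)$, then they have the law of $Z$. We do not require $\Theta$ to be Markov. Its law may depend on the exogenous quantities, including the a priori rates.

The probability generating function of a Poisson mixture gives the Laplace transform of the mixing law on $[0,1]^n$, and hence determines that law. We refer to this as \emph{identifiability}. In particular, for positive a priori rates a parameter-driven representation is unique in law.

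\section{Exact Poisson-Gamma filters without feedback}\label{sec.3}

The proofs of the two theorems in this section are given at the end of Section~\ref{sec.4}.

\subsection{The first-order model}

\begin{theorem}\label{thm.1}
Consider Model~\ref{mod.1} in any dimension $d$.
\begin{itemize}
\item[i.] Suppose that $R_t$ is substochastic and $c_t\ge\one$ for all $t$. Then there is a Markov chain with $\Theta_1\sim\Gam(a_{1|0},b_{1|0})$ and
\begin{equation}\label{eq.kernel}
\E\bigl[e^{-\langle s,\Theta_{t+1}\rangle}\bigm|\Theta_{1:t}\bigr]
=w^{-c_t}\exp\Bigl\{-\sum_{i=1}^db_{t,i}\Theta_{t,i}\Bigl(\prod_{j=1}^dw_j^{R_{t,ji}}-1\Bigr)\Bigr\},
\qquad w=\one+\frac{s}{b_{t+1|t}},
\end{equation}
for $s\ge0$. This chain is a parameter-driven representation of Model~\ref{mod.1}. It satisfies
\begin{equation}\label{eq.filter}
\Theta_t\mid Z_{1:t-1}\sim\Gam(a_{t|t-1},b_{t|t-1}),\qquad
\Theta_t\mid Z_{1:t}\sim\Gam(a_t,b_t),
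\end{equation}
and $\E[\Theta_{t+1}\mid\Theta_{1:t},Z_{1:t}]=\Delta_t\Theta_t+c_t/b_{t+1|t}$.

\item[ii.] If all a priori rates are positive and Model~\ref{mod.1} has a parameter-driven representation, then every $R_t$ is substochastic.

\item[iii.] For every $c^*\in(0,1)$ there are a dimension $d$ and a substochastic matrix $R$ such that Model~\ref{mod.1} with $R_1=R$, $c_1=c^*\one$ and $\lambda_1,\lambda_2>0$ has no parameter-driven representation.
\end{itemize}
\end{theorem}

The filter \eqref{eq.filter} costs one matrix-vector product per period. By Example~\ref{ex.1}, a lift with feedback exists for all positive intercepts when the matrices are substochastic. Item iii shows that this feedback cannot always be removed.

\begin{remark}\label{rem.1}
For $j\ne k$, differentiating the logarithm of \eqref{eq.kernel} gives
\[
\Cov(\Theta_{t+1,j},\Theta_{t+1,k}\mid\Theta_t)
=-\frac{\sum_iR_{t,ji}R_{t,ki}\,b_{t,i}\Theta_{t,i}}{b_{t+1|t,j}\,b_{t+1|t,k}} .
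\]
This negative covariance offsets the dependence created by shared sources, as it must if the filter is to keep its product form. An infinitely divisible law on $[0,\infty)^d$ has nonnegative covariances. Hence the transition law is not infinitely divisible if some column of $R_t$ has two positive entries.
\end{remark}

\subsection{Feedback of arbitrary order}

We now list all observed cells in a single sequence. A cell may be any combination of period, line and region. Each cell may depend linearly on all earlier ones, including earlier cells of the same period.

\begin{model}[General linear NB-INGARCH model]\label{mod.2}
Let $\lambda,b,\mu\in(0,\infty)^n$, let $H$ be a nonnegative strictly lower triangular $n\times n$ matrix, and put $\pi=\lambda/(b+\lambda)$. The vector $Z=(Z_1,\ldots,Z_n)$ satisfies
\[
Z_j\mid Z_{1:j-1}\sim\NB(\kappa_j,\pi_j),\qquad \kappa=\mu+HZ .
\]
\end{model}

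The recursion has a unique form $\kappa=c+R(\kappa+Z)$, given by
\begin{equation}\label{eq.Rc}
R=I-(I+H)^{-1},\qquad c=(I+H)^{-1}\mu .
\end{equation}
We again call $c$ the intercept. In general $R$ and $c$ can have negative entries. Model~\ref{mod.1} with positive rates and a finite horizon is the special case in which $R$ has the block $R_t$ in position $(t+1,t)$ and $c=(a_{1|0},c_1,c_2,\ldots)$.

\begin{theorem}\label{thm.2}
Fix $n$ and $\lambda\in(0,\infty)^n$.
\begin{itemize}
\item[i.] Let $\Theta_1,\ldots,\Theta_n$ be positive nonconstant random variables with any joint law, and let $Z\mid\Theta\sim\Pois(\lambda\Theta)$. Then $\E[\Theta_j\mid Z_{1:j}]$ is affine in $Z_{1:j}$ for every $j$ if and only if $Z$ follows Model~\ref{mod.2} for some $(b,\mu,H)$. In that case $\Theta_j\mid Z_{1:j-1}\sim\Gam(\kappa_j,b_j)$.
\item[ii.] If Model~\ref{mod.2} has a parameter-driven representation, then $R$ is substochastic and $c\ge0$.
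\item[iii.] Conversely, suppose that $R$ is substochastic and that $c_j\ge1$ whenever row $j$ of $R$ is nonzero. Then Model~\ref{mod.2} has a parameter-driven representation.
\end{itemize}
\end{theorem}

Item i is the argument of \citet{johnson} applied cell by cell. Item ii follows from Lemma~3.3 of \citet{petrillo}. The new statement is item iii, and its constant is optimal by Theorem~\ref{thm.1}.

The criterion has a simple reading. Let a particle jump from cell $i$ to a later cell $j$ with probability $R_{ji}$, and let it die with the remaining probability. Since $H=R+R^2+\cdots$, the weight $H_{ji}$ is the probability that a particle started at $i$ visits $j$. Hence, for intercepts at least one, \emph{the weights of exact linear Poisson filters are precisely the visiting probabilities of killed Markov chains that move forward through the cells}.

\section{Positivity of the transition law}\label{sec.4}

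\subsection{A dimension-free positivity theorem}

Let $R$ be a nonnegative $n\times m$ matrix with columns $r_1,\ldots,r_m$, and let $c\in(0,\infty)^n$. For $\theta\in[0,\infty)^m$, define
\[
\phi_\theta(w)=w^{-c}\exp\Bigl(-\sum_{i=1}^m\theta_iw^{r_i}\Bigr),\qquad w\in(0,\infty)^n .
\]

\begin{lemma}\label{lem.rec}
For each $k\in\N_0^n$ there is a unique polynomial $P_k(x)=\sum_{N\in\N_0^m}p(k,N)x^N$ such that, for all $\theta$ and $w$,
\begin{equation}\label{eq.P}
(-1)^{|k|}\partial^k\phi_\theta(w)=w^{-k}P_k(\theta_1w^{r_1},\ldots,\theta_mw^{r_m})\,\phi_\theta(w).
\end{equation}
Its degree is at most $|k|$. For \emph{every} $j$ with $k_j\ge1$,
\begin{equation}\label{eq.rec}
p(k,N)=\bigl(c_j-1+k_j-(RN)_j\bigr)\,p(k-e_j,N)+\sum_{i=1}^mR_{ji}\,p(k-e_j,N-e_i),
\end{equation}
where coefficients with a negative index are zero.
\end{lemma}

\begin{proof}
Take $P_0=1$ and write $F(w)=\sum_i\theta_iw^{r_i}$. For any $l\in\N_0^n$,
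\[
-\partial_j\bigl(\theta^Nw^{RN-c-l}e^{-F}\bigr)
=\Bigl(c_j+l_j-(RN)_j+\sum_iR_{ji}\theta_iw^{r_i}\Bigr)\theta^Nw^{RN-c-l-e_j}e^{-F}.
\]
With $l=k-e_j$, induction gives a polynomial of degree at most $|k|$ that satisfies \eqref{eq.P} and \eqref{eq.rec}. Setting $w=\one$ in \eqref{eq.P} gives $P_k(\theta)=e^{|\theta|}(-1)^{|k|}\partial^k\phi_\theta(\one)$. So the polynomial is unique and does not depend on which $j$ was used.
\end{proof}

For $n=m=1$, \eqref{eq.rec} is the recurrence for generalized Stirling numbers \citep{hsu}. In several variables its first coefficient can be negative for any fixed $j$. We avoid this by choosing $j$ separately for each monomial $x^N$.

Let $J$ be the set of nonzero rows of $R$. We call $(R,c)$ \emph{admissible} if $R$ is substochastic and one of the following holds:
\begin{itemize}
\item[(A1)] $\sum_{j\in J}(1-c_j)_+\le1$;
\item[(A2)] for some integer $q\ge1$, all entries of $R$ are multiples of $1/q$, and $c_j\ge1-1/q$ for all $j\in J$.
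\end{itemize}
In particular, (A1) holds if $c_j\ge1$ for all $j\in J$.

\begin{theorem}\label{thm.3}
If $(R,c)$ is admissible, then all coefficients $p(k,N)$ are nonnegative. Consequently $\phi_\theta$ is completely monotone for every $\theta\ge0$, that is, $(-1)^{|k|}\partial^k\phi_\theta\ge0$ on $(0,\infty)^n$ for all $k$.
\end{theorem}

\begin{proof}
We use induction on $|k|$, starting from $P_0=1$. Fix $k\ne0$ and $N$. By the induction hypothesis, every value of $p$ on the right of \eqref{eq.rec} is nonnegative. It suffices to find one $j$ with $k_j\ge1$ for which the first term is nonnegative.

If $|N|\ge|k|$, then $p(k-e_j,N)=0$ by the degree bound, so any such $j$ will do. If $k_j\ge1$ for some $j\notin J$, then $(RN)_j=0$ and this $j$ will do.

Suppose therefore that $|N|\le|k|-1$ and that $k$ vanishes outside $J$. Put $x=k-RN$. Since $R$ is substochastic,
\[
\sum_jx_j\ \ge\ |k|-|N|\ \ge\ 1 .
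\]
Hence $J_+=\{j:x_j>0\}$ is nonempty. Each $j\in J_+$ has $k_j\ge1$ and lies in $J$. The first coefficient in \eqref{eq.rec} equals $x_j-(1-c_j)$, so we need some $j\in J_+$ with $x_j\ge1-c_j$.

Under (A1), if there were no such $j$, then
\[
1\le\sum_{j\in J_+}x_j<\sum_{j\in J_+}(1-c_j)\le1,
\]
a contradiction. Under (A2), each $x_j$ is a multiple of $1/q$, so every $j\in J_+$ satisfies $x_j\ge1/q\ge1-c_j$. This completes the induction. Complete monotonicity follows from \eqref{eq.P}.
\end{proof}

\subsection{A kernel between Gamma families}

We use the multivariate Bernstein theorem: a completely monotone function on $(0,\infty)^n$ is the Laplace transform of a positive measure on $[0,\infty)^n$ \citep[see][]{ss}.

\begin{corollary}\label{cor.1}
Let $(R,c)$ be admissible.
\begin{itemize}
\item[i.] There is a Markov kernel $Q$ from $[0,\infty)^m$ to $[0,\infty)^n$ with
\begin{equation}\label{eq.Q}
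\int e^{-\langle s,y\rangle}Q(\theta,dy)=e^{|\theta|}\phi_\theta(\one+s),\qquad s\ge0 .
\end{equation}
\item[ii.] For every $A\in(0,\infty)^m$, if $G\sim\Gam(A,\one)$ and $G'\mid G\sim Q(G,\cdot)$, then $G'\sim\Gam(c+RA,\one)$.
\item[iii.] Put $\Psi(A)=\Gamma(A)/\Gamma(c+RA)$. For every $A_0>0$ there is a positive random vector $U$ with
\[
\E\,U^{A-A_0}=\Psi(A)/\Psi(A_0)\qquad\text{for all }A>0 .
\]
\end{itemize}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm.3}, $\phi_\theta$ is the Laplace transform of a positive measure $\nu_\theta$. Since $\phi_\theta(\one)=e^{-|\theta|}$, the measure $Q(\theta,dy)=e^{|\theta|-|y|}\nu_\theta(dy)$ is a probability measure satisfying \eqref{eq.Q}. Its Laplace transform is continuous in $\theta$, so $Q$ is weakly continuous and hence measurable. This proves item i.

For $G\sim\Gam(A,\one)$ and $w>0$, the Gamma integral gives
\begin{equation}\label{eq.gam}
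\E\bigl[e^{|G|}\phi_G(w)\bigr]=w^{-c}\prod_i(w^{r_i})^{-A_i}=w^{-c-RA}.
\end{equation}
Taking $w=\one+s$ proves item ii.

For item iii, write $\E_A$ for the expectation in item ii, and set $U_i=G_i/(G')^{r_i}$ under $\E_{A_0}$. The kernel does not depend on $A$. Changing the shape of $G$ from $A_0$ to $A$ and using item ii, we get
\[
\E_{A_0}U^{A-A_0}=\frac{\Gamma(A)}{\Gamma(A_0)}\,\E_A\bigl[(G')^{-R(A-A_0)}\bigr]
=\frac{\Gamma(A)}{\Gamma(A_0)}\cdot\frac{\Gamma(c+RA_0)}{\Gamma(c+RA)} .\qedhere
\]
\end{proof}

\begin{remark}\label{rem.2}
Let $R$ be half the vertex-edge incidence matrix of a graph and let $c=\one/2$. This is a case of (A2) with $q=2$. Then $Q(\theta,\cdot)$ is the law constructed by \citet{stz}. Up to elementary factors and the treatment of the starting vertex, $\Psi$ is the normalizing constant in the Coppersmith--Diaconis formula for edge-reinforced random walk \citep[see][]{dr}. Corollary~\ref{cor.1} extends the existence of both laws to hypergraphs with arbitrary substochastic weights. For Gamma ratios in one variable, criteria based on infinite divisibility are given by \citet{karp}.
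\end{remark}

\subsection{Proofs of the main results}

\begin{lemma}\label{lem.mom}
Model~\ref{mod.2} has a parameter-driven representation if and only if there is a nonnegative random vector $X$ with
\begin{equation}\label{eq.mom}
\E X^z=(\mu+Hz)_z,\qquad z\in\N_0^n .
\end{equation}
\end{lemma}

\begin{proof}
Put $p_0=(\one-\pi)^\mu$ and $\eta_i=\pi_i\prod_j(1-\pi_j)^{H_{ji}}>0$. Multiplying the conditional probabilities gives
\[
z!\,\Prob(Z=z)=p_0\,(\mu+Hz)_z\,\eta^z .
\]
With $\Lambda=\lambda\Theta$, a representation means that $z!\,\Prob(Z=z)=\E[\Lambda^ze^{-|\Lambda|}]$ for all $z$. Given such a $\Lambda$, reweight its law by $e^{-|\Lambda|}/p_0$ and put $X=\Lambda/\eta$. Then \eqref{eq.mom} holds.

Conversely, given $X$, put $\Lambda=\eta X$ and reweight its law by $p_0e^{|\Lambda|}$. Expanding the exponential shows that the total mass is $\sum_z\Prob(Z=z)=1$. The reweighted law is the required mixing law.
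\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.2}]
\emph{Item i.} Since $\Theta>0$, every count vector has positive probability. Fix $j$ and a value of $Z_{1:j-1}$, and let $f$ be the conditional probability function of $Z_j$. Bayes' rule gives
\[
\lambda_j\E[\Theta_j\mid Z_{1:j-1},Z_j=z]=(z+1)f(z+1)/f(z).
\]
Suppose the left side equals $\ell+\pi_jz$, with $\ell$ affine in $Z_{1:j-1}$ and $\pi_j$ constant. It is positive for all counts. So $\pi_j\ge0$, and $\ell$ has a positive constant term and nonnegative coefficients.

If $\pi_j=0$, then $f$ is Poisson, and by identifiability the conditional law of $\Theta_j$ is a point mass. That law is equivalent to the unconditional law, which contradicts the assumption that $\Theta_j$ is nonconstant. Hence $\pi_j>0$ and $f(z)=f(0)(\ell/\pi_j)_z\pi_j^z/z!$. Summability forces $\pi_j<1$. This is Model~\ref{mod.2} with $\kappa_j=\ell/\pi_j$ and $b_j=\lambda_j(1-\pi_j)/\pi_j$.

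Conversely, under Model~\ref{mod.2}, identifiability gives $\Theta_j\mid Z_{1:j-1}\sim\Gam(\kappa_j,b_j)$. The filtered mean is then $(\kappa_j+Z_j)/(b_j+\lambda_j)$, which is affine.

\emph{Item ii.} Combine Lemma~\ref{lem.mom} with Lemma~\ref{lem.nec} in the appendix.

\emph{Item iii.} By \eqref{eq.Rc}, $\mu=c+R\mu$. Thus $c_j=\mu_j>0$ on the zero rows of $R$, and $(R,c)$ is admissible. For $z\in\N_0^n$ put $A=\mu+(I+H)z$. Then $c+RA=A-z=\mu+Hz$, so $\Psi(A)=(\mu+Hz)_z$ and $\Psi(\mu)=1$. Take $U$ from Corollary~\ref{cor.1} with $A_0=\mu$, and set $X_i=U_i\prod_jU_j^{H_{ji}}$. Then
\[
\E X^z=\E\,U^{(I+H)z}=(\mu+Hz)_z,
\]
and Lemma~\ref{lem.mom} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.1}]
\emph{Item i.} Let $Q_t$ be the kernel of Corollary~\ref{cor.1} for $(R_t,c_t)$. Draw $b_{t+1|t}\Theta_{t+1}$ from $Q_t(b_t\Theta_t,\cdot)$. This gives \eqref{eq.kernel}. Given the chain, draw the Poisson counts.

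Suppose the first statement in \eqref{eq.filter} holds at time $t$, as it does at $t=1$. Poisson-Gamma conjugacy gives the second statement and the observation equation of Model~\ref{mod.1}. In particular, $b_t\Theta_t\mid Z_{1:t}\sim\Gam(a_t,\one)$. Given $\Theta_t$, the next state is independent of $(\Theta_{1:t-1},Z_{1:t})$. So Corollary~\ref{cor.1} gives
\[
b_{t+1|t}\Theta_{t+1}\mid Z_{1:t}\sim\Gam(c_t+R_ta_t,\one),
\]
which is the first statement at time $t+1$. The conditional mean follows by differentiating \eqref{eq.kernel} at $s=0$.

\emph{Item ii.} Apply item ii of Theorem~\ref{thm.2} to the first $t+1$ periods.

\emph{Item iii.} We first derive a necessary condition. Suppose a representation exists, and write $a=a_{1|0}$, $R=R_1$ and $c=c_1$. Lemma~\ref{lem.mom} for two periods gives nonnegative vectors $X,Y$ with
\[
\E[X^zY^k]=(a)_z\,\bigl(c+R(a+z)\bigr)_k,\qquad z,k\in\N_0^d .
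\]
Taking $k=0$ shows that $X\sim\Gam(a,\one)$, because this law is determined by its moments. Differentiating \eqref{eq.gam} at $w=\one$ gives $\E P_k(G)=(c+RA)_k$ for $G\sim\Gam(A,\one)$. This computation does not use admissibility. With $A=a+z$ it yields
\[
\E[X^zP_k(X)]=\E[X^zY^k]\qquad\text{for all }z .
\]
Polynomials are dense in $L^2$ of a Gamma law, and $Y^k$ is square integrable. Hence $P_k(X)=\E[Y^k\mid X]\ge0$. By continuity,
\begin{equation}\label{eq.necP}
P_k\ge0\quad\text{on }[0,\infty)^d\text{ for every }k .
\end{equation}

Now choose $r\in(c^*,1)$ and label the series $0,1,\ldots,L$. Put $R_{ii}=r$ and $R_{0i}=1-r$ for $1\le i\le L$, and let all other entries be zero. This matrix is substochastic. Take $\theta_0=0$ and $\theta_1=\cdots=\theta_L=x$, where $x>0$ is so small that $c^*+rx<r$. Applying $-\partial_i$ to $\phi_\theta$ for each $i\ge1$ and setting $w_1=\cdots=w_L=1$ gives
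\[
w_0^{-c^*}\Bigl[\bigl(c^*+rxw_0^{1-r}\bigr)\exp\bigl(-xw_0^{1-r}\bigr)\Bigr]^L .
\]
Applying $-\partial_0$ at $w_0=1$, we obtain
\[
P_{\one}(\theta)=(c^*+rx)^L\Bigl[c^*-L(1-r)x\Bigl(\frac{r}{c^*+rx}-1\Bigr)\Bigr].
\]
For large $L$ this is negative, which contradicts \eqref{eq.necP}.
\end{proof}

\begin{remark}\label{rem.3}
The existence proofs use only admissibility, so the bound one can be replaced by (A1) or (A2). For $d=1$, (A1) places no restriction on the positive intercepts of Model~\ref{mod.1}. Taking $r=1-1/q$ in the last proof shows that the constant $1-1/q$ in (A2) is optimal for every $q\ge2$.
\end{remark}

\section{Applications to ratemaking and stationary random effects}\label{sec.5}

\subsection{Several lines with time-varying a priori rates}

\begin{example}\label{ex.2}
Let $\Delta$ be a substochastic matrix whose row sums are at most $\rho<1$, and let $\beta\ge1/(1-\rho)$. In Model~\ref{mod.1}, set
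\[
a_{1|0}=b_{t|t-1}=\beta\one,\qquad c_t=\beta(\one-\Delta\one),\qquad
R_{t,ji}=\frac{\beta\Delta_{ji}}{\beta+\lambda_{t,i}} .
\]
Item i of Theorem~\ref{thm.1} applies for every sequence of a priori rates. These may depend on exogenous covariates, and they may be zero when a line is not in force. The latent chain satisfies
\[
\E\Theta_t=\one,\qquad \E[\Theta_{t+1}-\one\mid\Theta_t]=\Delta(\Theta_t-\one),
\]
and \eqref{eq.mean} is its exact Bayes predictor. Its variance need not be constant.
\end{example}

The likelihood of the latent-variable model is the product of the NB probabilities in Model~\ref{mod.1}, so estimation needs no integration over the state. The absence of feedback also makes smoothing explicit. For the vector $Z$ of all counts up to a fixed horizon, the formula of \citet{robbins} gives
\[
\E\bigl[(\lambda\Theta)^k\bigm|Z=z\bigr]=\frac{(z+k)!}{z!}\cdot\frac{\Prob(Z=z+k)}{\Prob(Z=z)} .
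\]
For positive rates, each joint posterior moment of the latent path is thus obtained from two runs of the recursion.

\subsection{Strict stationarity at infinite order}

The bound in Theorem~\ref{thm.2} does not grow with the number of cells, so we can pass to an infinite past.

\begin{model}[Stationary NB-INGARCH$(\infty)$ model]\label{mod.3}
Let $\lambda,b,\mu\in(0,\infty)^d$, $D=\diag(\lambda/b)$ and $\pi=\lambda/(b+\lambda)$. Let $H_1,H_2,\ldots$ be nonnegative $d\times d$ matrices with finite sum $\bar H$, such that $D\bar H$ has spectral radius less than one. For $t\in\mathbb Z$,
\[
Z_t\mid Z_{\le t-1}\sim\NB(\kappa_t,\pi),\qquad \kappa_t=\mu+\sum_{k\ge1}H_kZ_{t-k}.
\]
\end{model}

We use the following stationary solution. Take independent L\'evy processes $S_{t,j}$ with $S_{t,j}(x)\sim\NB(x,\pi_j)$. Let $Z^{(T)}_t=0$ for $t\le-T$. For $t>-T$, let $Z^{(T)}_{t,j}=S_{t,j}(\kappa^{(T)}_{t,j})$, where $\kappa^{(T)}$ is computed from $Z^{(T)}$. By induction on $t$, the vector $Z^{(T)}_t$ is nondecreasing in $T$ and has mean at most $(I-D\bar H)^{-1}D\mu$. Hence $Z^{(T)}_t\uparrow Z_t$ and $\kappa^{(T)}_t\uparrow\kappa_t$, with integrable limits. The process $S_{t,j}$ is independent of $\kappa_t$, so it is almost surely continuous at $\kappa_{t,j}$. The limit therefore solves Model~\ref{mod.3}. It is strictly stationary because the construction commutes with time shifts.

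Define matrices $R_k$ by the formal power series identity
\[
I-\sum_{k\ge1}R_kx^k=\Bigl(I+\sum_{k\ge1}H_kx^k\Bigr)^{-1}.
\]

\begin{corollary}\label{cor.2}
If this stationary solution has a parameter-driven representation, then all $R_k$ are nonnegative and $\bar R=\sum_kR_k$ is substochastic. Conversely, if these conditions hold and $(I-\bar R)\mu\ge\one$, then it has a strictly stationary parameter-driven representation, and $\Theta_t\mid Z_{\le t-1}\sim\Gam(\kappa_t,b)$.
\end{corollary}

\begin{proof}
Suppose a representation exists. Given $Z_{\le0}$, the counts in periods $1,\ldots,n$ are still a Poisson mixture. They follow Model~\ref{mod.2} with a block Toeplitz matrix $H$, and the matrix $R$ in \eqref{eq.Rc} has blocks $R_k$. Item ii of Theorem~\ref{thm.2}, applied for every $n$, gives the stated conditions.

Conversely, on any finite horizon $Z^{(T)}$ follows Model~\ref{mod.2} with a substochastic $R$. The intercept in its $l$th period is
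\[
\mu-\sum_{k<l}R_k\mu\ \ge\ (I-\bar R)\mu\ \ge\ \one .
\]
By item iii of Theorem~\ref{thm.2}, $Z^{(T)}$ is a Poisson mixture. On a fixed time window the mixing laws have bounded means, so they are tight as $T\to\infty$. Any weak limit is a mixing law for $Z$ on that window. By identifiability these laws are consistent and shift invariant, and Kolmogorov's extension theorem gives $\Theta$. Identifiability of the conditional mixture given $Z_{\le t-1}$ gives the Gamma predictive law.
\end{proof}

\subsection{Exact credibility with a prescribed autocovariance}

The weakly stationary lift of \citet{alw} has a geometric autocovariance. At a constant a priori rate we can prescribe any mixture of geometric sequences, subject to one bound. The resulting latent process is strictly stationary and has no feedback.

\begin{corollary}\label{cor.3}
Let $\gamma(k)=\int_{[0,1)}x^k\,\nu(dx)$ for a nonzero finite measure $\nu$, and suppose that $\sum_{k\ge0}\gamma(k)\le1$. For every $\lambda>0$ there is a strictly stationary positive process $\Theta$, with mean one and autocovariance $\gamma$, that has the following property. If $Z_t\mid\Theta\sim\Pois(\lambda\Theta_t)$ independently, then $\Theta_t\mid Z_{\le t-1}$ is Gamma distributed, with a constant rate and a mean that is affine in the past counts.
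\end{corollary}

For example, this covers $\gamma(k)=v(1+k)^{-p}$ with $p>1$ and $0<v\le1/\zeta(p)$. The factorization step below is standard for completely monotone covariances \citep[see][]{inoue}.

\begin{proof}
The function $g(\omega)=1/\lambda+\sum_{k\in\mathbb Z}\gamma(|k|)e^{ik\omega}$ is at least $1/\lambda$ and has summable Fourier coefficients. By the Wiener--L\'evy theorem, so has $\log g$. Hence $g(\omega)=\sigma^2|\psi(e^{i\omega})|^2$, where $\psi$ and $1/\psi$ are power series with real, absolutely summable coefficients and $\psi(0)=1$. In particular $\psi>0$ on $[0,1]$.

Comparing coefficients in $\sigma^2\psi(e^{i\omega})=g(\omega)/\psi(e^{-i\omega})$ gives
\[
\sigma^2\psi_k=\int\frac{x^k}{\psi(x)}\,\nu(dx)+\frac{1_{\{k=0\}}}{\lambda},\qquad k\ge0 .
\]
Define
\[
\frac1b=\int\frac{\nu(dx)}{\psi(x)},\qquad
u_k=b\int\frac{x^k}{\psi(x)}\,\nu(dx),\qquad u(x)=\sum_{k\ge0}u_kx^k,\qquad \pi=\frac{\lambda}{b+\lambda}.
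\]
Then $u_0=1$, $\sigma^2=1/b+1/\lambda$ and $\psi=1-\pi+\pi u$. Thus $\psi\ge1$ on $[0,1]$, and
\begin{equation}\label{eq.u}
\frac{u(1)}b=\int\frac{\nu(dx)}{(1-x)\psi(x)}\le\sum_{k\ge0}\gamma(k)\le1 .
\end{equation}

By the Cauchy--Schwarz inequality, $(u_k)$ is log-convex. The theorem of \citet{kaluza} states that, for a positive log-convex sequence with $u_0=1$, the series $\delta=1-1/u$ has nonnegative coefficients. If $\nu$ is concentrated at zero, then $\delta=0$. In either case $\delta(1)<1$.

In Model~\ref{mod.3} with $d=1$, choose the generating functions and the constant
\[
R(x)=(1-\pi)\delta(x),\qquad H(x)=\frac{R(x)}{1-R(x)},\qquad \mu=\frac{b}{u(1)(1-R(1))}.
\]
Substitution gives
\begin{equation}\label{eq.ar}
1-\frac\lambda bH(x)=\frac{1-\delta(x)}{1-R(x)}=\frac1{\psi(x)} .
\end{equation}
So $(\lambda/b)H(1)<1$, as Model~\ref{mod.3} requires. By \eqref{eq.u}, $(1-R(1))\mu\ge1$. Corollary~\ref{cor.2} therefore supplies $\Theta$ and its predictive law.

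It remains to check the moments. By \eqref{eq.ar}, $\E Z_t=(\lambda/b)\mu\psi(1)=\lambda$, so $\E\Theta_t=1$ and $\E\kappa_t=b$. The martingale differences $\varepsilon_t=Z_t-(\lambda/b)\kappa_t$ have variance $b\pi/(1-\pi)^2=\lambda^2\sigma^2$. Inverting the summable filter \eqref{eq.ar} gives $Z_t-\lambda=\sum_k\psi_k\varepsilon_{t-k}$. Hence, for $k\ge0$,
\[
\Cov(Z_t,Z_{t+k})=\lambda^2\gamma(k)+\lambda1_{\{k=0\}}.
\]
For conditionally independent Poisson counts, the left side equals $\lambda^2\Cov(\Theta_t,\Theta_{t+k})+\lambda1_{\{k=0\}}$. This completes the proof.
\end{proof}

\section{Conclusion}\label{sec.6}

For positive a priori rates and intercepts at least one, a linear NB-INGARCH model of the form in Model~\ref{mod.2} is a Poisson random-effects model exactly when its matrix $R$ is substochastic. The dimension, the order and the heterogeneity of the rates do not change this criterion. In this range, linear premiums and a closed-form likelihood do not require claims to alter the underlying risk.

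Some questions remain open. The constant one is optimal over all matrices, but we have not found the smallest intercept for a given matrix, nor the best constant within stationary univariate models. The transition law is known through its Laplace transform, and an efficient exact sampler for it would be useful.

\appendix

\section{The necessary conditions}

The following lemma and its proof are due to \citet[Lemma~3.3]{petrillo}. We include the argument for completeness.

\begin{lemma}\label{lem.nec}
Let $\mu$ and $H$ be as in Model~\ref{mod.2}, and suppose that a nonnegative random vector $X$ satisfies \eqref{eq.mom}. Then the matrix $R$ in \eqref{eq.Rc} is substochastic and $c\ge0$.
\end{lemma}

\begin{proof}
Each $X_j$ has the moments of $\Gam(\mu_j,1)$, so it has this law and is positive. We claim that, for every \emph{real} $z$ with $A=\mu+(I+H)z>0$,
\begin{equation}\label{eq.real}
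\mu+Hz>0\qquad\text{and}\qquad \E X^z=\frac{\Gamma(A)}{\Gamma(\mu+Hz)} .
\end{equation}
We use induction on $n$. The case $n=1$ is the Gamma integral. For $n>1$, write $X=(X',X_n)$, $z=(z',z_n)$ and $v=\sum_{i<n}H_{ni}z_i$.

First let $z'\in\N_0^{n-1}$. By \eqref{eq.mom}, after reweighting by $(X')^{z'}$, the variable $X_n$ has law $\Gam(\mu_n+v,1)$. Put $V_i=X_iX_n^{-H_{ni}}$ for $i<n$. Comparing the two Gamma densities gives
\[
\E[V^{z'}\mid X_n]=\E\bigl[(X')^{z'}\bigr]\,\frac{\Gamma(\mu_n)}{\Gamma(\mu_n+v)} .
\]
These conditional moments do not depend on $X_n$. They are at most a constant times the moments of $X'$, so the components of $V$ have finite conditional exponential moments of small order. The moments therefore determine the conditional law, and $V$ is independent of $X_n$.

Now let $z$ be real with $A>0$. By the induction hypothesis, $\E(X')^{z'}=\E V^{z'}\,\E X_n^v$ is finite. Both factors are positive, so $\E X_n^v<\infty$ and $\mu_n+v>0$. Moreover,
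\[
\E X^z=\E V^{z'}\,\E X_n^{v+z_n}=\E(X')^{z'}\,\frac{\Gamma(A_n)}{\Gamma(\mu_n+v)} .
\]
This proves \eqref{eq.real}.

As $z$ varies, $A$ takes every value in $(0,\infty)^n$, and $\mu+Hz=c+RA$. Positivity for all such $A$ forces $R\ge0$ and $c\ge0$. By H\"older's inequality, $\log\E X^z$ is convex in $z$ and hence in $A$. Let $A_i=x\to\infty$ with the other coordinates fixed. Stirling's formula gives
\[
\log\frac{\Gamma(A)}{\Gamma(c+RA)}=\Bigl(1-\sum_jR_{ji}\Bigr)x\log x+O(x).
\]
A finite convex function is bounded below by an affine function, so $\sum_jR_{ji}\le1$.
\end{proof}

\end{document}
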